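# On the Width Selected by Weight Decay for Two-Layer ReLU Neural Networks in Noisy Teacher-Student Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is a sparse regularizer for two-layer ReLU networks, and it is often credited with shrinking an over-parameterized network to the size of its target. This is known to hold for noiseless data from an orthogonal teacher with $m$ neurons. We show that under Gaussian label noise the relevant size is $md$, the number of *parameters* of the teacher, where $d$ is the input dimension. For every teacher with non-parallel neurons, every positive noise level and every polynomially decaying regularization parameter, all global minimizers have at least $md$ neurons with probability tending to one. Polynomially many samples already force any fixed fraction of this width. The bound is exact. For orthogonal teachers with positive weights and $\lambda=n^{-\gamma}$, the selected width equals $md$ when $\gamma<1/3$, with each teacher neuron split into $d$ neurons, and it diverges when $\gamma>1/3$. The main tool is an isolation property of the noisy dual certificate, combined with a volume estimate for monotone maps.

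## 1. Introduction

Neural networks are usually trained with many more neurons than their task requires. A common explanation of why this works is that regularization removes the surplus. For two-layer ReLU networks the explanation has a precise basis. Weight decay is equivalent to an $L_1$-penalty on the neurons (Neyshabur et al., 2015), and training at unlimited width is a total variation problem over measures, known as the BLASSO (Bach, 2017). It is therefore natural to ask *how many neurons weight decay selects*.

The teacher-student setting gives this question a reference answer, namely the width $m$ of the teacher. Akiyama & Suzuki (2021) proved that this answer is correct for orthogonal teachers with positive weights, noiseless labels and a sufficiently small regularization parameter. Wang et al. (2022) gave conditions for recovering planted neurons, including a noisy result for a linear target and a student with a skip connection. Zhou & Ge (2024) showed, for the population risk, that the student neurons align with those of the teacher as the regularization vanishes. Del Grande et al. (2026) proved that, for fixed inputs and under a non-degeneracy condition, the number of neurons is stable as the noise and the regularization tend to zero.

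These results leave open the usual statistical regime, in which the noise level is fixed and the sample size grows. Estimation error bounds do not settle it, because many nearby neurons can imitate a single one. In this paper we show that the answer in this regime is larger by a factor of the input dimension $d$. Our contributions are as follows.

- For **every** teacher with non-parallel neurons and every polynomially decaying regularization parameter, all global minimizers have at least $md$ neurons with probability tending to one. We need no orthogonality, sign or non-degeneracy condition, and $m$ may exceed $d$.
- The bound is non-asymptotic. A polynomial sample size forces $(1-\alpha)md$ neurons, and choosing the regularization parameter from the data lowers this bound by at most an additive constant.
- For the teachers of Akiyama & Suzuki (2021), the width is **exactly** $md$ when $\lambda=n^{-\gamma}$ with $\gamma<1/3$. It diverges for every $\gamma>1/3$, including the customary scale $n^{-1/2}$.

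### 1.1. Other Related Works

**Support recovery for the BLASSO.** For smooth features, a non-degenerate source condition implies that the number of spikes is stable under small noise (Duval & Peyré, 2015). Related conditions underlie the convergence theory of Chizat (2022). On a thin one-dimensional grid, in contrast, the LASSO returns twice as many spikes (Duval & Peyré, 2017). This is the closest precedent for our result. We impose no grid, but we show that the noise and the kinks of ReLU create one.

**Sparsity of ReLU networks.** Upper bounds on the width in terms of the data were given by de Dios & Bruna (2020) and Del Grande et al. (2026). Pieper & Petrosyan (2022) pointed out that the convex penalty can leave too many neurons, and proposed non-convex penalties as a remedy. To our knowledge, the selected width had not been determined for any ReLU teacher under fixed noise.

**Degrees of freedom.** The support size of the LASSO is an unbiased estimate of its degrees of freedom (Zou et al., 2007). Poon & Peyré (2019) obtained a formula for the BLASSO in which the positions of the atoms also contribute. Our upper bound follows these works in using the identity of Stein (1981).

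**Rough landscapes.** For $d=2$, the noisy certificate resembles an integrated Brownian motion, whose convex hull touches it on a thin set (Sinai, 1992). This picture guided our analysis. Our isolation lemma is in the spirit of the winner gap bounds of Beier & Vöcking (2006), and both of our volume estimates use the change of variables of Minty (1962).

### 1.2. Notations

We write $\mathbb S=\mathbb S^{d-1}$, $[m]=\{1,\dots,m\}$ and $\sigma(t)=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and $P_V$ is the orthogonal projection onto a subspace $V$, with $P_V^\perp=I-P_V$. Function norms are taken on $\mathbb S$ with its uniform distribution. For inputs $X=(x_i)_{i=1}^n$, we put $f_X=(f(x_i))_{i=1}^n$.

## 2. Problem Settings

Let $d\ge2$. We observe
$$y_i=f^\circ(x_i)+\tau g_i\qquad(i\in[n]),$$
where the $x_i$ are independent and uniform on $\mathbb S$, the vector $g\sim N(0,I_n)$ is independent of them, and $\tau>0$.

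**Teacher-Student Model.** The teacher is $f^\circ(x)=\sum_{j=1}^m a_j^\circ\sigma(\langle\theta_j^\circ,x\rangle)$ with $\theta_j^\circ\in\mathbb S$. A student of width $M$ minimizes
$$\frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_{k=1}^Ma_k\sigma(\langle w_k,x_i\rangle)\Big)^2+\frac\lambda2\sum_{k=1}^M\big(a_k^2+\|w_k\|^2\big).\tag{1}$$

**Measure Representation.** Put $\varphi(w)=(\sigma(\langle w,x_i\rangle))_{i=1}^n$, and $\Phi\nu=\int\varphi\,d\nu$ for a signed measure $\nu$ on $\mathbb S$. The teacher corresponds to $\nu^\circ=\sum_ja_j^\circ\delta_{\theta_j^\circ}$. By homogeneity, minimizing (1) is equivalent to minimizing
$$J_\lambda(\nu)=\frac1{2n}\|y-\Phi\nu\|^2+\lambda\|\nu\|_{\rm TV}\tag{2}$$
over measures with at most $M$ atoms. From now on, a *minimizer* means a minimizer of (2) over all measures. Our object of study is the **selected width**
$$W_\lambda=\text{the smallest number of atoms of a minimizer}.$$
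It is finite by Carathéodory's theorem. It is also the smallest $M$ for which (1) attains the optimal value of (2).

**Optimality Condition.** We recall some standard facts (see Duval & Peyré, 2015). A measure $\nu$ is a minimizer if and only if its residual $r=y-\Phi\nu$ satisfies
$$|\langle r,\varphi(\theta)\rangle|\le n\lambda\quad(\forall\theta\in\mathbb S),\qquad\langle r,\Phi\nu\rangle=n\lambda\|\nu\|_{\rm TV}.\tag{3}$$
Thus positive atoms maximize the dual certificate $\theta\mapsto\langle r,\varphi(\theta)\rangle$, and negative atoms minimize it. All minimizers have the same residual $r_\lambda(y)$, which is the projection of $y$ onto the convex set defined by the inequalities in (3). Hence
$$\|r_\lambda(y)-r_\lambda(y')\|^2\le\langle r_\lambda(y)-r_\lambda(y'),\,y-y'\rangle.\tag{4}$$
The value $F_\lambda(y)=n\min J_\lambda$ is a convex function of $y$ with gradient $r_\lambda(y)$.

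## 3. Width of Global Minima for General Teachers

In this section we assume only that the teacher has $m$ distinct kinks.

**Assumption 3.1.** All $a_j^\circ$ are nonzero, and $\Delta:=\min_{j\ne l}\sin\angle(\theta_j^\circ,\theta_l^\circ)>0$. For $m=1$ we put $\Delta=1$.

We collect the parameters of the problem in
$$\Lambda=2+m+d+\Delta^{-1}+\sum_{j=1}^m\big(|a_j^\circ|+|a_j^\circ|^{-1}\big)+\tau+\tau^{-1}+\log n.$$

### 3.1. Main Result 1: One Neuron per Teacher Parameter

**Theorem 3.2.** *For each $\gamma\in(0,1/2]$ there is a constant $C$, depending only on $\gamma$, with the following property. Under Assumption 3.1, for every $q\in[md]$ and every $\lambda\in(0,n^{-\gamma}]$,*
$$\Pr(W_\lambda\le md-q)\le\Lambda^{Cmd}\,n^{-\gamma q/40}+C/n.$$
*Moreover,*
$$\Pr\Big(\min_{0<\lambda\le n^{-\gamma}}W_\lambda\le md-q\Big)\le\Lambda^{Cmd}\,n^{5-\gamma q/40}+C/n.$$

The proof is given in Appendix A. Taking $q=1$, $q=\lceil\alpha md\rceil$ and $q=\lceil\max\{\alpha md,480/\gamma\}\rceil$ gives the following corollary.

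**Corollary 3.3.** *Let Assumption 3.1 hold, and let $0<\lambda=\lambda_n\le n^{-\gamma}$.*

1. *For a fixed teacher and noise level, $\Pr(W_\lambda\ge md)\to1$ as $n\to\infty$.*
2. *There is $C'=C'(\gamma)$ such that, if $\alpha\in(0,1)$ and $n\ge\Lambda^{C'/\alpha}$, then $W_\lambda>(1-\alpha)md$ with probability at least $1-C'n^{-\gamma/80}$.*
3. *For the same sample size, with probability at least $1-C'/n$, we have $W_{\lambda'}>md-\max\{\alpha md,480/\gamma\}$ simultaneously for all $\lambda'\in(0,n^{-\gamma}]$.*

The third statement covers any data-driven choice from this range, such as cross-validation. Since $\Lambda$ is only linear in $1/\tau$, the first statement also holds when $\tau$ decays like a sufficiently small power of $1/n$.

The theorem has a consequence for the non-convex problem as well.

**Corollary 3.4.** *Suppose that $W_\lambda\ge md$. Then no student with $M<md$ attains the optimal value of (2), and for $M\le md$ no local minimum of (1) has a neuron with $a_kw_k=0$.*

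*Proof.* The first claim is immediate. For the second we use an argument of Haeffele & Vidal (2017). At a local minimum, $|a_k|=\|w_k\|$ for all $k$, so a vanishing neuron equals $(0,0)$. Perturbing it to $(\pm t,t\theta)$ gives the inequalities in (3), and stationarity in the $a_k$ gives the equality. We would thus obtain a minimizer with at most $M-1<md$ atoms. ∎

**Proof Strategy: Freezing the Dictionary.** The tangent space $V$ of the width-$m$ model has dimension $md$. We let the component of the labels in $V$ vary, and argue in three steps.

1. A narrow student can follow this variation, so its residual hardly changes.
2. The noisy certificate has very few approximate maximizers. As long as the residual hardly changes, the neurons are therefore confined to a short list of positions, each determined to precision about $1/n$.
3. With positions frozen, each neuron contributes only its amplitude. Fewer than $md$ amplitudes can follow only a thin subset of $V$, and Gaussian noise rarely falls in such a set.

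The second step is where the kink of ReLU matters. It makes even very close neurons respond differently to the noise at individual data points.

## 4. Exact Width for Orthogonal Teachers

We now consider the teachers for which Akiyama & Suzuki (2021) obtained width $m$ without noise.

**Assumption 4.1.** The vectors $\theta_1^\circ,\dots,\theta_m^\circ$ are orthonormal, and all $a_j^\circ$ are positive.

### 4.1. Main Result 2: A Transition at $\lambda=n^{-1/3}$

**Theorem 4.2.** *Fix $\tau>0$ and a teacher satisfying Assumption 4.1, and let $\lambda=n^{-\gamma}$. With probability tending to one as $n\to\infty$, the following hold.*

1. *If $0<\gamma<1/3$, then $W_\lambda=md$. Every minimizer of this width has exactly $d$ atoms within distance $o(1)$ of each $\theta_j^\circ$.*
2. *If $\gamma>1/3$, then $W_\lambda\ge c\log n/\log\log n$, where $c>0$ does not depend on $n$.*

The proof is given in Appendix B. Part 1 shows that $md$ cannot be increased in Theorem 3.2, for any $m\le d$.

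**Proof Strategy: Cost and Gain of Splitting.** Splitting a neuron over a distance $t$ changes the penalty by about $\lambda t^2$ and the approximation error by about $t^3$. It changes the correlation with the noise by about $t^{3/2}/\sqrt n$. When $\lambda\gg n^{-1/3}$, only splits with $t\ll n^{-1/3}$ are profitable. These are too small to add degrees of freedom, and Stein's identity gives $\mathbb EW_\lambda\le md+o(1)$. When $\lambda\ll n^{-1/3}$, many scales above $n^{-1/3}$ are profitable, and a constant fraction of them each require a neuron.

## 5. Conclusion

We have shown that, under label noise, weight decay asymptotically uses at least one ReLU neuron per parameter of the teacher, and that this count is attained. The penalty therefore does not identify the width of the teacher, even when it estimates the teacher's function well. In Theorem 4.2(1) the surplus neurons form tight clusters, so merging them is a separate step that does recover $m$.

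Our results concern exact minima. They do not cover $\lambda$ decaying more slowly than every power of $n$, and they do not give the exact order of the width for $\gamma\ge1/3$. It would also be interesting to know how long gradient descent takes to resolve the splitting.

## A. Proof of Theorem 3.2

### A.1. Preliminaries

Here $C$ denotes constants depending only on $\gamma$. We write $A\lesssim B$ for $A\le\Lambda^CB$, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$.

Since $q\le md$, the theorem is trivial when $n<\Lambda^{C_0}$, provided that its constant is at least $C_0$. We may therefore assume $n\ge\Lambda^{C_0}$, with $C_0=C_0(\gamma)$ as large as needed. This allows factors $\Lambda^C$ to be absorbed by small powers of $n$. Put
$$K=\lfloor\Lambda^2\rfloor\ge md,\qquad\varepsilon=n^{-\gamma/8},\qquad\rho=n^{-\gamma/40},\qquad s_j=\operatorname{sgn}(a_j^\circ).$$
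We call a measure *narrow* if it has at most $K$ atoms.

We use the two auxiliary lemmas of Appendix C, and we condition on inputs satisfying Lemma C.1(b). In particular,
$$\#\{i:|\langle\theta,x_i\rangle|\le s\}\lesssim ns+1\qquad(\forall\theta\in\mathbb S,\ s\ge0).\tag{5}$$

A student may reverse the direction of a teacher neuron, so we need one tangent space for each $\omega\in\{\pm1\}^m$. Let $V_\omega$ consist of the vectors $v\in\mathbb R^n$ of the form
$$v_i=\sum_{j=1}^ms_j\langle u_j,x_i\rangle\mathbf 1\{\omega_j\langle\theta_j^\circ,x_i\rangle>0\},\qquad u_j\in\mathbb R^d.\tag{6}$$
By Lemma C.2, $\|u_j\|\lesssim\|v\|/\sqrt n$. Hence $\dim V_\omega=md$.

### A.2. Very Small Regularization

**Lemma A.1.** *Let $\lambda_0=\Lambda^{-C_1}n^{-1/2}$, with $C_1$ a sufficiently large constant. With probability at least $1-1/n$, we have $W_\lambda>K$ for all $\lambda\le\lambda_0$.*

*Proof.* Let $k=\lceil5Kd\log n\rceil$, and take directions $\vartheta_1,\dots,\vartheta_k$ spaced by $\pi/k$ on a great circle. By Lemma C.2, the matrix with columns $\varphi(\vartheta_l)$ has least singular value $\gtrsim\sqrt n$. Let $U$ be its range. By (3), $\|P_Ur_\lambda(y)\|\lesssim\sqrt n\lambda$. For large $C_1$ and $\lambda\le\lambda_0$, this norm is at most $\tau/e$.

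The vectors $\Phi\nu$ with $\nu$ narrow lie in a union of at most $(n+1)^{Kd}$ subspaces of dimension at most $Kd$, one for each choice of activation patterns. If a narrow minimizer exists, then $P_Uy$ is within $\tau/e$ of the projection of one of these subspaces. Since $P_Uy$ is Gaussian with covariance $\tau^2I$ on $U$, this has probability at most $(n+1)^{Kd}e^{-(k-Kd)}\le1/n$. ∎

### A.3. Narrow Minimizers Follow Tangent Perturbations

In this subsection, $g$ satisfies Lemma C.1(a), $\lambda\in[\lambda_0,n^{-\gamma}]$, and $\hat\nu$ is a narrow minimizer with network $\hat f$ and residual $r$. We first locate its atoms with a test function, a device also used by Zhou & Ge (2024).

**Lemma A.2.** *We have $\|\hat\nu\|_{\rm TV}\le\Lambda$ and $\|\hat f-f^\circ\|_\infty\lesssim\varepsilon$. Moreover, there is $\omega\in\{\pm1\}^m$ such that, for each $j$, some atom of $\hat\nu$ has sign $s_j$, mass at least $|a_j^\circ|/(2K)$, and distance at most $2\varepsilon$ from $\omega_j\theta_j^\circ$.*

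We then say that $\hat\nu$ has *orientation* $\omega$.

*Proof.* Comparing $J_\lambda(\hat\nu)$ with $J_\lambda(\nu^\circ)$ gives
$$\tfrac12\|\Phi(\hat\nu-\nu^\circ)\|^2+n\lambda\|\hat\nu\|_{\rm TV}\le n\lambda\|\nu^\circ\|_{\rm TV}+\tau\langle g,\Phi(\hat\nu-\nu^\circ)\rangle.\tag{7}$$
The last term is at most $\frac14\|\Phi(\hat\nu-\nu^\circ)\|^2+\Lambda^C$. Together with $\lambda\ge\lambda_0$ and (16), this yields
$$\|\hat\nu\|_{\rm TV}\le\|\nu^\circ\|_{\rm TV}+\tilde O(n^{-1/2})\le\Lambda,\qquad\|\hat f-f^\circ\|_{L_2}\lesssim\varepsilon^4.\tag{8}$$

Let $t=\varepsilon^2$ and $\chi(\xi)=(1-\xi^2/t^2)_+^3$. For a 1-homogeneous function $f$, define
$$T_jf=\int\chi''(\xi)\,\mathbb Ef(\xi\theta_j^\circ+G')\,d\xi,$$
where $G'$ is standard Gaussian on $(\theta_j^\circ)^\perp$. By Cauchy–Schwarz, $|T_jf|\lesssim t^{-3/2}\|f\|_{L_2}$. Thus $|T_j(\hat f-f^\circ)|\lesssim\varepsilon$.

Consider $f=\sigma(\langle\theta,\cdot\rangle)$, and put $\delta=\sin\angle(\theta,\theta_j^\circ)$. The second derivative of $\xi\mapsto\mathbb Ef(\xi\theta_j^\circ+G')$ is a nonnegative measure of mass at most $1$. It has density at most $1/(2\delta)$ if $\delta>0$, and it is the unit mass at $0$ if $\delta=0$. Integration by parts gives $0\le T_jf\le\min\{1,t/\delta\}$, with $T_jf=1$ when $\delta=0$.

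Let $\mu_j$ be the total mass of the atoms of $\hat\nu$ with sign $s_j$ and $\sin\angle(\theta,\theta_j^\circ)\le\varepsilon$. These groups of atoms are disjoint, and
$$s_jT_jf^\circ\ge|a_j^\circ|-\Lambda t/\Delta,\qquad s_jT_j\hat f\le\mu_j+\Lambda\varepsilon.$$
Hence $\mu_j\ge|a_j^\circ|-\tilde O(\varepsilon)$. The heaviest atom of each group has the stated properties.

By (8), we now have $\mu_j=|a_j^\circ|+\tilde O(\varepsilon)$, and the atoms outside the groups have total mass $\tilde O(\varepsilon)$. Since $\sigma(-\xi)=\sigma(\xi)-\xi$, the function $\hat f-f^\circ$ is uniformly within $\tilde O(\varepsilon)$ of a linear function $\langle v,\cdot\rangle$. The $L_2$-bound in (8) gives $\|v\|\lesssim\varepsilon$. ∎

**Lemma A.3.** *If $\hat\nu$ has orientation $\omega$, then for all $v\in V_\omega$ with $\|v\|\le3\Lambda^3$,*
$$0\le F_\lambda(y+v)-F_\lambda(y)-\langle r,v\rangle\lesssim\varepsilon.$$

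*Proof.* The lower bound follows from convexity. For the upper bound, write $v$ as in (6), so that $\|u_j\|\lesssim n^{-1/2}$. Let $w_j$ be the mass times the direction of the $j$-th atom from Lemma A.2. Let $\nu'$ be obtained from $\hat\nu$ by replacing each $w_j$ by $w_j+u_j$, keeping its sign. Using $\nu'$ as a competitor for $y+v$ and expanding the square with (3), we get
$$F_\lambda(y+v)-F_\lambda(y)-\langle r,v\rangle\le\tfrac12\|v-\Phi(\nu'-\hat\nu)\|^2+\sum_jB_j(u_j),$$
where $B_j(u)=n\lambda\|w_j+u\|-s_j\langle r,\varphi(w_j+u)\rangle$.

The entries of $v-\Phi(\nu'-\hat\nu)$ are $\tilde O(n^{-1/2})$. The $i$-th entry vanishes unless $|\langle\theta_j^\circ,x_i\rangle|\lesssim\varepsilon$ for some $j$. By (5), the squared norm is $\tilde O(\varepsilon)$.

By (3), $B_j\ge0$ and $B_j(0)=0$. Put
$$e=\varphi(w_j+u_j)+\varphi(w_j-u_j)-2\varphi(w_j).$$
Its entries are $\tilde O(n^{-1/2})$, and they vanish unless $|\langle w_j,x_i\rangle|\le\|u_j\|$. Since $\|w_j\|\gtrsim1$, (5) gives $\|e\|_1\lesssim1$ and $\|e\|\lesssim n^{-1/4}$. Using $r=\tau g+(f^\circ-\hat f)_X$, we obtain
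$$\begin{aligned}B_j(u_j)&\le B_j(u_j)+B_j(-u_j)-2B_j(0)\\&\le n\lambda\frac{\|u_j\|^2}{\|w_j\|}+\tau|\langle g,e\rangle|+\|\hat f-f^\circ\|_\infty\|e\|_1\\&\lesssim\lambda+n^{-1/4}+\varepsilon\lesssim\varepsilon.\qquad∎\end{aligned}$$

### A.4. Isolation of Peaks

We call $\theta\in\mathbb S$ a *peak* of $p\in\mathbb R^n$ if
$$\langle p,\varphi(\theta')\rangle\le\langle p,\varphi(\theta)\rangle+2\rho\|\theta'-\theta\|\qquad(\forall\theta'\in\mathbb S).$$
Each coordinate of $\varphi$ is 1-Lipschitz. Therefore, if $\|p'-p\|_1\le2\rho$, then every maximizer of $\langle p',\varphi(\cdot)\rangle$ on $\mathbb S$ is a peak of $p$.

Let $\mathcal B$ be an $n^{-2}$-net, in the maximum norm, of
$$\{\Phi(\nu^\circ-\nu):\ \nu\text{ narrow},\ \|\nu\|_{\rm TV}\le\Lambda\}.$$
By discretizing amplitudes and directions, we can take $\log|\mathcal B|\lesssim1$. This net depends only on the inputs.

**Lemma A.4 (Isolation).** *There are $N\lesssim1$ and $\ell\lesssim1/n$ such that the following holds with probability at least $1-1/n$. For every $b\in\mathcal B$, all peaks of $\tau g+b$ and of $-(\tau g+b)$ lie within distance $\ell$ of a set of $N$ points of $\mathbb S$.*

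*Proof.* Put
$$R=\rho^{-1/8},\quad L=\lceil320/\gamma\rceil,\quad k=\big\lceil\log\big(2nL|\mathcal B|(3n)^d\big)\big\rceil,\quad\delta_0=\frac{Ck^2d^2\log n}n.$$
Then $k\lesssim1$, and Lemma C.2 applies to $k+1$ directions at any separation $\delta\in[\delta_0,1]$.

Fix $b$, a center $\theta_*\in\mathbb S$ and $\delta\ge\delta_0$. Consider the window
$$\mathcal W=\{\theta\in\mathbb S:\|\theta-\theta_*\|\le s\},\qquad s=5R\delta.$$
Call it *crowded* if it contains $2k+2$ peaks of $\tau g+b$ at mutual distances greater than $4\delta$. We claim that
$$\Pr(\mathcal W\text{ is crowded})\le e^{-k}.\tag{9}$$
We may assume $\delta\le1/2$, since otherwise the event is empty.

*Step 1: approximate maximizers span little volume.* Let $\mathcal I=\{i:|\langle\theta_*,x_i\rangle|\le2s\}$, so that $|\mathcal I|\lesssim ns$. For $I\subset\mathcal I$ with $|I|=k$ and $\theta\in\mathcal W$, put
$$u_I(\theta)=\frac{(\varphi_i(\theta)-\varphi_i(\theta_*))_{i\in I}}s\in[-1,1]^k,\qquad Z(\theta)=\frac{\langle\tau g+b,\varphi(\theta)-\varphi(\theta_*)\rangle}{\tau s}.$$
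With $\eta=4\rho/\tau$, every peak in $\mathcal W$ satisfies $Z(\theta)\ge\max_{\mathcal W}Z-\eta$. Define
$$Q_I=\operatorname{conv}\{u_I(\theta):\ \theta\in\mathcal W,\ Z(\theta)\ge\max\nolimits_{\mathcal W}Z-\eta\}.$$

Condition on the noise outside $I$, and regard $Q_I=Q_I(z)$ as a function of $z=g_I$. Then $Z(\theta)=\langle z,u_I(\theta)\rangle+c(\theta)$ for a fixed function $c$. Adding the two inequalities of approximate maximality and passing to convex hulls gives
$$\langle z-z',p-p'\rangle\ge-2\eta\qquad(p\in Q_I(z),\ p'\in Q_I(z')).$$
If $z+p=z'+p'$, this reads $\|p-p'\|^2\le2\eta$. So for each $\zeta\in\mathbb R^k$, the set $\{p:p\in Q_I(\zeta-p)\}$ has volume at most $(2\eta)^{k/2}$. Let $\phi_k$ be the standard Gaussian density. Substituting $\zeta=z+p$, we obtain
$$\int\operatorname{vol}(Q_I(z))\phi_k(z)\,dz\le(2\eta)^{k/2}\int\sup_{p\in[-1,1]^k}\phi_k(\zeta-p)\,d\zeta\le(8\eta)^{k/2}.$$
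Consequently, $\mathbb E\sum_I\operatorname{vol}(Q_I)\le|\mathcal I|^k(8\eta)^{k/2}$.

*Step 2: a crowded window gives large volume.* Among the $2k+2$ peaks, at most one lies within $2\delta$ of the antipode of any given one. We can therefore select peaks $\theta_0,\dots,\theta_k$ whose pairwise angles have sines at least $\delta$. Let $A$ be the $|\mathcal I|\times k$ matrix with entries
$$A_{il}=\frac{\varphi_i(\theta_l)-\varphi_i(\theta_0)}s.$$
The indices with $|\langle\theta_l,x_i\rangle|\le\delta$ belong to $\mathcal I$. Hence Lemma C.2, applied at the largest coordinate of a unit vector $v\in\mathbb R^k$, gives
$$\|Av\|^2\gtrsim n\delta^3/s^2\gtrsim|\mathcal I|/R^3.$$
By the Cauchy–Binet formula,
$$\sum_I(\det A_I)^2=\det(A^\top A)\ge\Big(\frac{|\mathcal I|}{\Lambda^CR^3}\Big)^k.$$
Also $|\det A_I|\le(2k)^k$, and $Q_I$ contains a simplex of volume $|\det A_I|/k!$. Since $k\lesssim1$, it follows that $\sum_I\operatorname{vol}(Q_I)\ge(|\mathcal I|/(\Lambda^CR^3))^k$, with a larger $C$.

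Markov's inequality now bounds the probability in (9) by
$$(\Lambda^CR^3\sqrt\rho)^k=(\Lambda^C\rho^{1/8})^k\le e^{-k}.$$

*Step 3: all scales.* Apply (9) to both signs, all $b\in\mathcal B$, all centers in a $1/n$-net of $\mathbb S$ of size at most $(3n)^d$, and all scales $\delta_j=\delta_0R^j$ with $0\le j<L$. By the choice of $k$, no window is crowded with probability at least $1-1/n$.

Every ball in $\mathbb S$ of radius $4\delta_{j+1}$ lies in one of the windows of scale $\delta_j$. Its peaks are thus covered by $2k+1$ balls of radius $4\delta_j$. Since $\delta_L\ge1$, we may start from the whole sphere and descend through the scales. This gives $N=2(2k+1)^L$ and $\ell=4\delta_0$. ∎

### A.5. Proof of Theorem 3.2

Let $\mathcal E$ be the event that Lemmas C.1(a) and A.4 hold, that $\|y\|\le n$, and that $\tau\|P_{V_\omega}g\|\le\Lambda^3$ for all $\omega$. Gaussian tail bounds give $\Pr(\mathcal E^c)\le C/n$.

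Put $D=md$ and $W=D-q$. Fix an orientation $\omega$ and an interval $[\lambda_1,\lambda_2]\subset[\lambda_0,n^{-\gamma}]$ of length at most $n^{-5}$. Let $\mathcal F$ be the event that $\mathcal E$ holds and that, for some $\lambda$ in this interval, there is a minimizer with orientation $\omega$ and at most $W$ atoms. We will prove
$$\Pr(\mathcal F)\le\Lambda^{CD}\rho^q.\tag{10}$$
Together with Lemmas A.1 and A.2, this proves the theorem: sum over the $2^m$ orientations and, for the second assertion, over at most $n^5$ intervals.

Write $V=V_\omega$, and condition on $y_\perp=P_V^\perp y$. The remaining component $z=P_Vy$ is Gaussian on $V$, with density at most $\tau^{-D}$. Let $\mathcal Z\subset V$ be the set of $z$ for which $y_\perp+z$ belongs to $\mathcal F$. Its diameter is at most $2\Lambda^3$, and it suffices to bound its volume.

For each $z\in\mathcal Z$, choose a corresponding $\lambda(z)$ and minimizer $\nu_z$, with residual $r_z$. Put $\bar r_z=r_{\lambda_1}(y_\perp+z)$ and $p_z=P_V\bar r_z$. The scaling identity $r_\lambda(y)=\frac\lambda{\lambda_1}r_{\lambda_1}(\frac{\lambda_1}\lambda y)$, together with $\lambda_1\ge1/n$, shows that
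$$\|r_\lambda(y)-r_{\lambda_1}(y)\|\le2n^{-3}\qquad(\lambda\in[\lambda_1,\lambda_2],\ \|y\|\le n).\tag{11}$$

*Step 1: $p_z$ is almost constant.* A convex function that takes values in $[0,\tilde O(\varepsilon)]$ on a ball of radius $3\Lambda^3$ has gradient $\tilde O(\varepsilon)$ on the concentric ball of radius $2\Lambda^3$. Apply this on $V$ to the function in Lemma A.3, with base point $y_\perp+z$ and $\lambda=\lambda(z)$. By (11),
$$\|p_z-p_{z'}\|\le\Lambda^C\varepsilon\le\rho^4\qquad(z,z'\in\mathcal Z).$$

*Step 2: partition into cells.* Put $h=1/(\rho\sqrt n)$. The image of $\mathcal Z$ under $z\mapsto z+\rho^{-4}p_z$ has diameter at most $3\Lambda^3$. Partition this image into at most $(13\Lambda^3/h)^D$ sets of diameter at most $h$, and call their preimages *cells*. For $z,z'$ in one cell, (4) gives
$$\|z-z'\|^2+2\rho^{-4}\|\bar r_z-\bar r_{z'}\|^2\le\|z-z'\|^2+2\rho^{-4}\langle z-z',p_z-p_{z'}\rangle\le h^2.$$
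With (11), we conclude that
$$\|z-z'\|\le h,\qquad\|r_z-r_{z'}\|\le\rho^2h,\qquad\|r_z-r_{z'}\|_1\le\rho.$$

*Step 3: each cell is thin.* Fix $z_0$ in a cell. Since $r_{z_0}=\tau g_0+\Phi(\nu^\circ-\nu_{z_0})$, where $g_0$ is the noise corresponding to $z_0$, some $b\in\mathcal B$ satisfies $\|r_{z_0}-(\tau g_0+b)\|_1\le1/n$. Hence, for every $z$ in the cell, each atom of $\nu_z$ is a peak of $\tau g_0+b$ or of its negative.

By Lemma A.4, all these atoms lie within $\ell$ of one set $\mathcal D$ of $N$ points. Moving the atoms of $\nu_z$ to $\mathcal D$ changes $\Phi\nu_z$ by at most $\sqrt n\,\ell\Lambda\lesssim\rho h$. Moreover,
$$z=P_V\Phi\nu_z+P_Vr_z.$$
It follows that $z$ is within $\Lambda^C\rho h$ of one of the at most $N^W$ affine spaces
$$P_Vr_{z_0}+\operatorname{span}\{P_V\varphi(\theta_1),\dots,P_V\varphi(\theta_W)\},\qquad\theta_1,\dots,\theta_W\in\mathcal D.$$
Each has codimension at least $q$ in $V$. The cell also lies in a ball of radius $h$, so it is contained in a set of volume at most $N^W(2h)^W(2\Lambda^C\rho h)^q$.

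Multiplying by the number of cells cancels the powers of $h$ and gives $\operatorname{vol}(\mathcal Z)\le\Lambda^{CD}\rho^q$. This proves (10). ∎

## B. Proof of Theorem 4.2

The teacher and $\tau$ are now fixed, so $\lesssim$ hides only constants and powers of $\log n$. We choose coordinates in which $\theta_j^\circ$ is the $j$-th basis vector.

### B.1. Preliminaries

We expand around the population solution, because the bias caused by $\lambda$ can exceed the scale of the splitting.

**Lemma B.1.** *For all small $\lambda$, there is $\nu_\lambda=\sum_ja_j^\lambda\delta_{\theta_j^\lambda}$ with $a_j^\lambda=a_j^\circ+O(\lambda)$ and $\theta_j^\lambda=\theta_j^\circ+O(\lambda)$ that has the following property. Let $f_\lambda$ be its network, and put*
$$p_\lambda=\frac{f^\circ-f_\lambda}\lambda,\qquad\eta_\lambda(\theta)=\mathbb E[p_\lambda(x)\sigma(\langle\theta,x\rangle)],\qquad\delta(\theta)=\min_j\|\theta-\theta_j^\lambda\|.$$
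*Then $\|p_\lambda\|_\infty=O(1)$, $\eta_\lambda(\theta_j^\lambda)=1$, and $-\frac12\le\eta_\lambda(\theta)\le1-c_0\delta(\theta)^2$ on $\mathbb S$, with $c_0>0$ independent of $\lambda$.*

*Proof.* By homogeneity we may replace $x$ by $G\sim N(0,I_d)$, which only rescales $\lambda$ by $d$. If $w$ and $v$ make an angle $\vartheta$, then (Cho & Saul, 2009)
$$\mathbb E[\sigma(\langle w,G\rangle)\sigma(\langle v,G\rangle)]=\frac{\langle w,v\rangle}2+\frac{\|w\|\|v\|}{2\pi}(\sin\vartheta-\vartheta\cos\vartheta).$$
Thus the loss $\frac12\mathbb E(\sum_j\sigma(\langle w_j,G\rangle)-f^\circ(G))^2$ is $C^2$ near $w_j^\circ=a_j^\circ\theta_j^\circ$. Its Hessian there is the Gram matrix of the functions $G_l\mathbf 1\{G_j>0\}$, which is positive definite by Lemma C.2.

After adding $\lambda\sum_j\|w_j\|$, the implicit function theorem gives a critical point $w_j^\lambda=w_j^\circ-\lambda u_j+o(\lambda)$. This defines $\nu_\lambda$. Criticality means $\nabla\eta_\lambda(\theta_j^\lambda)=\theta_j^\lambda$, so $\eta_\lambda$ has value $1$ and zero tangential gradient at $\theta_j^\lambda$.

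We have $|p_\lambda(G)|\le C\|G\|$, and $p_\lambda$ converges almost everywhere to $p(G)=\sum_j\langle u_j,G\rangle\mathbf 1\{G_j>0\}$. The vectors $u_j$ are determined by the equations $\mathbb E[p(G)G\mathbf 1\{G_j>0\}]=\theta_j^\circ$. Substitution verifies that the solution is
$$u_j=2\kappa\Big((\mu+1)\theta_j^\circ-\sum_{l=1}^m\theta_l^\circ\Big),\qquad\mu=m+\frac2\pi,\qquad\frac\pi\kappa=\mu\Big(m-1+\frac\pi2\Big)+\frac\pi2+1.$$
In particular, $p(G)\ge2\kappa(\mu+1-m)\sum_j\sigma(G_j)\ge0$.

Hence $\eta_\lambda$ converges uniformly to the nonnegative function $\eta_0(\theta)=\mathbb E[p(G)\sigma(\langle\theta,G\rangle)]$. This is the population pre-certificate $\bar f$ of Akiyama & Suzuki (2021). Their Lemma A.10 states that it equals $1$ at each $\theta_j^\circ$ and is strictly less than $1$ elsewhere on $\mathbb S$. It therefore remains to prove quadratic decay in a fixed neighborhood of each $\theta_j^\circ$. We treat $j=1$.

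Since $p_\lambda$ is continuous, the second derivative of $\eta_\lambda$ along a great circle through $\theta$ with unit tangent $v$ is
$$(2\pi)^{-1/2}\,\mathbb E[p_\lambda(z)\langle v,z\rangle^2]-\eta_\lambda(\theta),\qquad z=G-\langle G,\theta\rangle\theta.\tag{12}$$
Only the even part of $p_\lambda$ contributes, and it equals $\sum_j(|\langle w_j^\circ,z\rangle|-|\langle w_j^\lambda,z\rangle|)/(2\lambda)$. Let $\lambda\to0$ and $\theta\to\theta_1^\circ$. Bounding the term $j=1$ by the triangle inequality, the upper limit of this even part is almost surely at most
$$\kappa\Big(\Big|\sum_lG_l\Big|+\mu\sum_j|G_j|-\sum_{j\ne l}G_l\operatorname{sgn}(G_j)\Big),$$
where the indices run over $2,\dots,m$. For $m=1$ this is zero. For $m\ge2$, put $S=\sum_{l=2}^mv_l$. Apart from a common factor $\sqrt{2/\pi}$, the expectations of $|\sum_lG_l|$, $|G_j|$ and $G_l\operatorname{sgn}(G_j)$ against $\langle v,G\rangle^2$ are
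$$\sqrt{m-1}+\frac{S^2}{\sqrt{m-1}},\qquad1+v_j^2,\qquad2v_jv_l.$$
By dominated convergence, the upper limit of the first term in (12) is therefore at most
$$\frac\kappa\pi\big(\sqrt{m-1}+S^2+\mu m-2S^2+2\big)\le\frac\kappa\pi\big(\sqrt{m-1}+\mu m+2\big)<1.$$
The last inequality holds because $\sqrt{m-1}\le m/2<(\pi/2-1)(\mu+1)$. Thus (12) is bounded above by a negative constant in a fixed neighborhood of $\theta_1^\circ$, for all small $\lambda$. ∎

For $\theta\in\mathbb S$, let $j(\theta)$ be the index of a nearest $\theta_j^\lambda$, and put
$$\psi_\theta(x)=\sigma(\langle\theta,x\rangle)-\langle\theta,x\rangle\mathbf 1\{\langle\theta^\lambda_{j(\theta)},x\rangle>0\}.$$
Then
$$0\le\psi_\theta(x)\le\delta(\theta)\,\mathbf 1\{|\langle\theta^\lambda_{j(\theta)},x\rangle|\le\delta(\theta)\}.\tag{13}$$
For a minimizer $\hat\nu$, we decompose $\hat f-f_\lambda=f^{\rm lin}+f^{\rm rem}$, where
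$$f^{\rm lin}(x)=\sum_j\langle b_j,x\rangle\mathbf 1\{\langle\theta_j^\lambda,x\rangle>0\},\qquad b_j=\int_{j(\theta)=j}\theta\,d\hat\nu-a_j^\lambda\theta_j^\lambda,\qquad f^{\rm rem}=\int\psi_\theta\,d\hat\nu.$$
Let $V\subset\mathbb R^n$ be the space of the vectors $f^{\rm lin}_X$ as $b=(b_j)_j$ ranges over $\mathbb R^{md}$. It does not depend on $g$. Define
$$A=\|\Phi(\hat\nu-\nu_\lambda)\|,\qquad B=\int\delta^2d\hat\nu_++\|\hat\nu_-\|_{\rm TV},\qquad H=\sqrt nB^{3/4}+\frac1n.$$

**Lemma B.2.** *With probability $1-O(n^{-3})$, every minimizer with $\|\hat\nu\|_{\rm TV}\le\Lambda$ satisfies*
$$\|f_X^{\rm rem}\|+|\langle g,f_X^{\rm rem}\rangle|\lesssim H,\qquad A^2+n\lambda B\lesssim|\langle g,\Phi(\hat\nu-\nu_\lambda)\rangle|+\lambda(A+H).$$

*Proof.* We work on the event of Lemma C.1. Let $Z(f)=\sum_ip_\lambda(x_i)f(x_i)-n\mathbb E[p_\lambda f]$. With the stated probability, $|Z(f^{\rm lin})|\lesssim\sqrt n\|b\|$ for all $b$, and
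$$\|(\psi_\theta)_X\|+|\langle g,(\psi_\theta)_X\rangle|+|Z(\psi_\theta)|\lesssim\sqrt n\,\delta(\theta)^{3/2}+1/n\qquad(\forall\theta\in\mathbb S).$$
The first two terms are bounded by (13), (5) and Lemma C.1(a), using $\delta\le\sqrt n\delta^{3/2}+1/n$. The bounds on $Z$ follow from Bernstein's inequality, applied to the $md$ basis functions and to an $n^{-2}$-net of each set $\{\theta:j(\theta)=j\}$.

Integrating against $|\hat\nu|$ and using Hölder's inequality gives the first claim, as well as $|Z(f^{\rm rem})|\lesssim H$. By Lemma C.2, $\sqrt n\|b\|\lesssim\|f_X^{\rm lin}\|\lesssim A+H$. Finally, $J_\lambda(\hat\nu)\le J_\lambda(\nu_\lambda)$ can be written as
$$\tfrac12A^2+n\lambda\Big(\|\hat\nu\|_{\rm TV}-\int\eta_\lambda\,d\hat\nu\Big)\le\tau\langle g,\Phi(\hat\nu-\nu_\lambda)\rangle+\lambda Z(\hat f-f_\lambda).$$
By Lemma B.1, the expression in parentheses is at least $\min\{c_0,\frac12\}B$. ∎

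### B.2. The Case $\gamma<1/3$

*Step 1: the remainder vanishes.* We work on the event of Lemma B.2. For large $n$, we have $\tau|\langle g,\varphi(\theta)\rangle|\le n\lambda/2$ for all $\theta$. Then (7) gives $\|\hat\nu\|_{\rm TV}\le3\|\nu^\circ\|_{\rm TV}\le\Lambda$.

Lemma C.1(a) gives $\|P_Vg\|\lesssim1$, so $|\langle g,\Phi(\hat\nu-\nu_\lambda)\rangle|\lesssim A+H$. Lemma B.2 now yields $n\lambda B\lesssim1+H$, and hence
$$H\lesssim(n\lambda^3)^{-1/4}(1+H)^{3/4}+1/n.$$
Since $n\lambda^3=n^{1-3\gamma}$, it follows that $H\lesssim n^{-(1-3\gamma)/4}$. Therefore
$$|\langle g,P_V^\perp\Phi(\hat\nu-\nu_\lambda)\rangle|=|\langle g,P_V^\perp f_X^{\rm rem}\rangle|\lesssim n^{-(1-3\gamma)/4}.$$
The left side has second moment $O(n^2)$, because $\|\Phi\hat\nu\|\le\|y\|$. So the exceptional event contributes only $O(n^{-1/2})$ to its expectation.

*Step 2: counting the atoms.* The fit $y\mapsto y-r_\lambda(y)$ is a 1-Lipschitz gradient of a convex function. Its Jacobian $\mathsf J$ exists almost everywhere and satisfies $0\preceq\mathsf J\preceq I$. Gaussian integration by parts (Stein, 1981), conditionally on $X$, gives
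$$\tau\,\mathbb E\operatorname{tr}(P_V^\perp\mathsf J)=\mathbb E\langle g,P_V^\perp\Phi(\hat\nu-\nu_\lambda)\rangle\lesssim n^{-(1-3\gamma)/4}.\tag{14}$$
Since $\operatorname{tr}(P_V\mathsf J)\le md$, we obtain $\mathbb E\operatorname{tr}\mathsf J\le md+o(1)$.

Take a minimizer with $W_\lambda$ atoms $\theta_k$. The vectors $\varphi(\theta_k)$ are linearly independent, since otherwise we could move the amplitudes along a null direction, preserving (3), until one vanishes. Let $U$ be their span. By (3), a small change of $y$ in $U$ is absorbed by the amplitudes and leaves the residual unchanged. Thus $\mathsf J$ is the identity on $U$, so $\mathsf J\succeq P_U$ and $W_\lambda\le\operatorname{tr}\mathsf J$.

It follows that $\mathbb EW_\lambda\le md+o(1)$. Corollary 3.3 gives $\Pr(W_\lambda<md)\to0$, and hence
$$\Pr(W_\lambda>md)\le\mathbb E(W_\lambda-md)+md\Pr(W_\lambda<md)\le o(1).$$

*Step 3: locating the atoms.* By (14) and Markov's inequality, there is $c\in(0,1)$ such that, with probability tending to one, every such space $U$ satisfies
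$$\|P_V^\perp v\|^2\le n^{-3c}\|v\|^2\qquad(\forall v\in U).\tag{15}$$
Take $v=\varphi(\theta_k)$, and apply Lemma C.2 to the directions $\theta_k,\theta_1^\lambda,\dots,\theta_m^\lambda$. This shows that $\theta_k$ is within $\tilde O(n^{-c})$ of some $\pm\theta_j^\lambda$. The minus sign is impossible. Indeed, with probability tending to one, a fixed fraction of the inputs have their first $m$ coordinates below $-1/(2\sqrt d)$. At these inputs every vector of $V$ vanishes, while $\varphi(-\theta_j^\lambda)$ is bounded away from zero.

Suppose that more than $d$ atoms are near the same $\theta_j^\lambda$. Choose a nontrivial relation $\sum_kc_k\theta_k=0$ among them. Then
$$v=\sum_kc_k\varphi(\theta_k)=\sum_kc_k(\psi_{\theta_k})_X$$
is a nonzero vector of $U$, supported on $\tilde O(n^{1-c})$ coordinates. By Lemma C.2, unit vectors of $V$ have entries $\tilde O(n^{-1/2})$. Hence $\|P_Vv\|\lesssim n^{-c/2}\|v\|$, which contradicts (15). Each of the $m$ clusters therefore has at most $d$ atoms. As there are $md$ atoms in total, each has exactly $d$. ∎

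### B.3. The Case $\gamma>1/3$

By Lemma A.1, we may assume $\lambda\ge\lambda_0$ and that some minimizer $\hat\nu$ with $W_\lambda$ atoms is narrow. Lemma A.2, with exponent $1/3$, gives $\|\hat\nu\|_{\rm TV}\le\Lambda$. We work on the event of Lemma B.2.

*Step 1: the size of each atom.* Narrowness and Lemma C.1(a) give $|\langle g,\Phi(\hat\nu-\nu_\lambda)\rangle|\lesssim A$. Also $\lambda H\le(n\lambda B)^{3/4}+1$. By Lemma B.2,
$$A\lesssim1,\qquad B\lesssim1/(n\lambda)\lesssim n^{-1/2}.$$
By (13) and (5), $\|f_X^{\rm rem}\|_1\lesssim nB+1\lesssim\sqrt n$. Thus $\|f_X^{\rm lin}\|_1\lesssim\sqrt n$, and Lemma C.2 gives $\|b\|\lesssim n^{-1/2}$.

Let $(a_k,\theta_k)$ be the positive atoms, and put $\delta_k=\delta(\theta_k)$. We have shown that, uniformly on $\mathbb S$,
$$\hat f-f_\lambda=\sum_ka_k\psi_{\theta_k}+\tilde O(n^{-1/2}).$$
The summands are nonnegative, so $a_k\|(\psi_{\theta_k})_X\|\lesssim1$ for each $k$. It follows that
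$$a_k\delta_k^{3/2}\lesssim n^{-1/2}.$$
This uses Lemma C.2 when $\Lambda^C/n\le\delta_k\le1$ and $a_k\le B$ when $\delta_k>1$, and it is trivial for smaller $\delta_k$. Since $b_1$ and $\hat\nu_-$ are small, some positive atom $\hat\theta$ with $j(\hat\theta)=1$ has mass $\gtrsim1$. It satisfies $\|\hat\theta-\theta_1^\lambda\|\lesssim n^{-1/3}$.

*Step 2: a test at each scale.* Put $\alpha=\frac12\min\{\gamma-\frac13,\frac16\}$, and fix a unit vector $u\perp\theta_1^\lambda$. For $n^{-1/3+\alpha}\le t\le n^{-1/3+2\alpha}$, define
$$e_t(\theta)=\varphi(\theta+tu)+\varphi(\theta-tu)-2\varphi(\theta),\qquad M_t=\sqrt n\,t^{3/2}.$$
The entries of $e_t(\theta)$ are $(t|\langle u,x_i\rangle|-|\langle\theta,x_i\rangle|)_+$. Write $e_t=e_t(\theta_1^\lambda)$ and $\hat e_t=e_t(\hat\theta)$. By (5) and Lemma C.2,
$$\|e_t\|\gtrsim M_t,\qquad\|\hat e_t\|_1\lesssim nt^2,\qquad\|\hat e_t-e_t\|\lesssim n^{-\alpha}M_t.$$
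Since $\hat\theta$ is a positive atom, (3) gives $\langle r,\hat e_t\rangle\le n\lambda t^2$. By (13), (5) and Step 1,
$$a_k\langle(\psi_{\theta_k})_X,\hat e_t\rangle\lesssim a_k\delta_kt\big(n\min\{\delta_k,t\}+1\big)\lesssim M_t\min\Big\{\frac{\delta_k}t,\frac t{\delta_k}\Big\}^{1/2}+t.$$
Now use $\tau g=r-\lambda(p_\lambda)_X+(\hat f-f_\lambda)_X$, and apply Lemma C.1(a) to $\hat e_t-e_t$. Since $(\lambda+n^{-1/2})nt^2+t\lesssim n^{-\alpha}M_t$, we obtain
$$\frac{\langle g,e_t\rangle}{\|e_t\|}\lesssim n^{-\alpha}+\sum_k\min\Big\{\frac{\delta_k}t,\frac t{\delta_k}\Big\}^{1/2}.$$
There are at most $K\lesssim1$ terms in the sum. Hence, if $R$ is a sufficiently large fixed power of $\log n$, the inequality $\langle g,e_t\rangle>\|e_t\|$ forces some $\delta_k$ to lie in $[t/R,tR]$.

*Step 3: many scales.* Take $t_l=n^{-1/3+\alpha}R^{3l}$ for $1\le l\le L$, where $L=\lfloor\alpha\log n/(3\log R)\rfloor$. The intervals $[t_l/R,t_lR]$ are disjoint, so
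$$W_\lambda\ge\#\{l:\langle g,e_{t_l}\rangle>\|e_{t_l}\|\}.$$
Given $X$, the variables $\langle g,e_{t_l}\rangle/\|e_{t_l}\|$ are jointly Gaussian with mean $0$ and variance $1$. For $t<t'$, (5) gives $0\le\langle e_t,e_{t'}\rangle\lesssim nt^2t'$. Their correlations are therefore $\tilde O(R^{-3/2})$, which tends to zero when the power defining $R$ is large enough. Each variable exceeds $1$ with probability greater than $0.15$. By Chebyshev's inequality, at least $L/10$ of them do so with probability tending to one. Since $L$ has order $\log n/\log\log n$, the proof is complete. ∎

## C. Auxiliary Lemmas

In this section, $c$ and $C$ are absolute constants. Let $\mathcal G_k$ be the class of functions
$$f(x)=\sum_{l=1}^k\langle u_l,x\rangle\mathbf 1\{\langle\theta_l,x\rangle>0\},\qquad u_l\in\mathbb R^d,\ \theta_l\in\mathbb S.$$
It contains all networks with $k$ neurons. Let $P$ be the uniform distribution on $\mathbb S$, and $P_n$ the empirical distribution of the inputs.

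**Lemma C.1.** *With probability at least $1-2n^{-3}$, the following hold for all $k\ge1$ and $f\in\mathcal G_k$.*

*(a) We have $|\langle g,f_X\rangle|\le C\sqrt{kd\log n}\,\|f_X\|$. This part has conditional probability at least $1-n^{-3}$ given any $X$.*

*(b) Every set $E=\{x:|\langle\theta,x\rangle|\le s,\ |f(x)|\ge t\}$ satisfies $P(E)\le2P_n(E)+Ckd\log n/n$, and the same holds with $P$ and $P_n$ exchanged.*

*Proof.* Half-spaces through the origin induce at most $(n+1)^d$ patterns on the inputs. So the vectors $f_X$ lie in at most $(n+1)^{kd}$ subspaces of dimension at most $kd$. The projection of $g$ onto one of them has norm above $\sqrt{kd}+t$ with probability at most $e^{-t^2/2}$. A union bound over the subspaces and over $k$ gives (a).

Once the patterns are fixed, membership in $E$ is decided by linear inequalities in $O(kd)$ parameters. The sets in (b) therefore induce at most $S=n^{Ckd}$ patterns on $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-\delta$ each, the quantities $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ are at most $2\sqrt{\log(4S/\delta)/n}$ on the whole class. Taking $\delta=2^{-k-1}n^{-3}$ gives (b). ∎

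Since $P(|\langle\theta,x\rangle|\le s)\le C\sqrt d\,s$, part (b) with $t=0$ gives (5). Taking $s=1$ and integrating against $2t\,dt$ gives
$$\|f\|_{L_2}^2\le\frac2n\|f_X\|^2+\frac{Ckd\log n}n\|f\|_\infty^2.\tag{16}$$

**Lemma C.2.** *Let $f\in\mathcal G_k$, and suppose that $\sin\angle(\theta_l,\theta_{l'})\ge\delta$ for all $l\ne l'$, where $\delta\in(0,1]$. With $\beta=c/(k\sqrt d)$, we have for each $l$*
$$P\big(|\langle\theta_l,x\rangle|\le\delta,\ |f(x)|\ge\beta\delta\|u_l\|\big)\ge\beta\delta.$$
*Consequently, if Lemma C.1(b) holds and $\delta\ge Ck^2d^2\log n/n$, then*
$$\sum_{i:\,|\langle\theta_l,x_i\rangle|\le\delta}|f(x_i)|^p\ge\frac n4(\beta\delta)^{p+1}\|u_l\|^p\qquad(p=1,2).$$

*Proof.* We treat $l=1$. Write $x=G/\|G\|$, where $G=\xi\theta_1+G'$ is standard Gaussian and $G'\perp\theta_1$. Let $u_1'$ be the component of $u_1$ orthogonal to $\theta_1$, and put $t=\delta/(20k)$. By a union bound, with probability at least $1/2$,
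$$|\langle\theta_l,G'\rangle|>t\quad(\forall l\ge2),\qquad|\langle u_1,G'\rangle|\ge\frac{\|u_1'\|}{10},\qquad\frac1{10}\le\|G'\|\le3\sqrt d.$$

Fix such a $G'$. For $|\xi|\le t$, only the first indicator in $f$ can change. So $\xi\mapsto f(\xi\theta_1+G')$ is affine on each of $[-t,0)$ and $(0,t]$. At $0$, its value jumps by $\langle u_1,G'\rangle$ and its slope by $\langle u_1,\theta_1\rangle$. One of the two affine pieces $A+B\xi$ therefore satisfies $|A|+t|B|\ge t\|u_1\|/2$.

This piece has absolute value at least $(|A|+t|B|)/12$ on at least half of its interval. Indeed, if $|A|\ge2t|B|$, it is at least $|A|/2$ in absolute value throughout. Otherwise, it is at least $t|B|/4$ in absolute value outside an interval of length $t/2$.

For these $\xi$, we have $|\langle\theta_1,x\rangle|\le10t\le\delta$ and $|f(x)|=|f(G)|/\|G\|\ge ct\|u_1\|/\sqrt d$. They have probability at least $ct$, which proves the first claim. By Lemma C.1(b), at least $n\beta\delta/4$ inputs fall in the same set, which proves the second. ∎
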